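\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,geometry,hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\hh}{\bm{\mathcal H}}
\newcommand{\vv}{\bm V}
\newcommand{\MM}{\bm M}
\newcommand{\Ss}{\bm S}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\p}{\bm p}
\newcommand{\rr}{\bm r}
\newcommand{\bv}{\bm v}
\newcommand{\w}{\bm w}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\gra}{\operatorname{gra}}
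\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\pinf}{+\infty}

\title[Critical preconditioners of unbounded variation]{Primal-dual splittings with critical preconditioners of unbounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the relaxed primal-dual algorithm for composite monotone inclusions when the preconditioners are allowed to be critical and change by an amount $\eta_n$ at iteration $n$. Brice\~no-Arias and Rold\'an treated fixed preconditioners, and later variable metric results require $\sum_n\eta_n<\pinf$. We prove that summability is unnecessary in finite dimension. For relaxation parameters bounded away from $0$ and $2$, the iterates converge as soon as $\sup_N\sum_{N\le n\le N^2}\eta_n<\pinf$. The preconditioners need not converge, and they may be chosen anew, within fixed bounds, at the iterations $2^{2^j}$. In the unrelaxed case the condition is also necessary, both for nonincreasing $(\eta_n)_{n\in\N}$ and for switching times with nondecreasing gaps. In particular, changing the scalar step-size of the Douglas--Rachford splitting at the iterations $2^j$ can produce unbounded iterates in $\R^4$. In Hilbert spaces, we extend the theorem of Brice\~no-Arias and Rold\'an to summable changes, with no closed range assumption, and we show that summability cannot be weakened there.
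\end{abstract}

\maketitle

\section{Introduction}

This paper asks how much the preconditioners of the relaxed primal-dual splitting may vary along the iterations. The underlying problem is the following.

\begin{pro}\label{prob:main}
Given real Hilbert spaces $\H$ and $\G$, maximally monotone operators $A\colon\H\to2^\H$ and $B\colon\G\to2^\G$, and a bounded linear operator $L\colon\H\to\G$, find a point in
\[
\bm Z=\{(x,u)\in\H\times\G\mid 0\in Ax+L^*u,\ 0\in B^{-1}u-Lx\},
\]
under the assumption that $\bm Z\ne\varnothing$.
\end{pro}

If $(x,u)\in\bm Z$, then $0\in Ax+L^*BLx$ and $u$ solves the dual inclusion \cite{skew}. When $A=\partial f$ and $B=\partial g$, the point $x$ minimizes $f+g\circ L$. We consider the method of \cite{cp,condat,vu,vuvarmet} in the form
\begin{equation}\label{ALG}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
p_{n+1}=J_{\Upsilon_nA}(x_n-\Upsilon_nL^*u_n)\\
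q_{n+1}=J_{\Sigma_nB^{-1}}\big(u_n+\Sigma_nL(2p_{n+1}-x_n)\big)\\
(x_{n+1},u_{n+1})=(1-\lambda_n)(x_n,u_n)+\lambda_n(p_{n+1},q_{n+1}).
\end{array}
\right.
\end{equation}
Here $\lambda_n\in[0,2]$, and the preconditioners are self-adjoint bounded linear operators such that, for some $\alpha\in\left]0,1\right]$ and every $n\in\N$,
\begin{equation}\label{e:precond}
\alpha\id\preccurlyeq\Upsilon_n\preccurlyeq\alpha^{-1}\id,\qquad
\alpha\id\preccurlyeq\Sigma_n\preccurlyeq\alpha^{-1}\id,\qquad
\|\sqrt{\Sigma_n}L\sqrt{\Upsilon_n}\|\le1.
\end{equation}
Each step is a relaxed proximal point step \cite{yuan} for the quadratic form of
\begin{equation}\label{e:defV}
\vv_n\colon(x,u)\mapsto(\Upsilon_n^{-1}x-L^*u,\ \Sigma_n^{-1}u-Lx).
\end{equation}
The preconditioners are \emph{critical} when the last inequality in \eqref{e:precond} is an equality. In that case $\vv_n$ is not strongly monotone.

Brice\~no-Arias and Rold\'an \cite[Theorem~3.3]{BR} considered fixed preconditioners, so that $\vv_n\equiv\vv$. Assuming that $\ran\vv$ is closed and that $\sum_n\lambda_n(2-\lambda_n)=\pinf$, they proved that the projections of the iterates onto $\ran\vv$ converge weakly to a point from which one unrelaxed step gives a solution. They left variable preconditioners aside, because the space $\ran\vv_n$ then moves with $n$ \cite[Remark~2.6(3)]{BR}. For fixed preconditioners, Bredies, Chenchene, Lorenz, and Naldi \cite{BCLN} later obtained weak convergence in the whole space. Larger step-sizes for convex problems are studied in \cite{BUG}, and nonmonotone problems in \cite{Alc}.

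The closest result for variable critical preconditioners is due to Lorenz, Marquardt, and Naldi \cite[Corollary~2.7]{LMN}. It gives weak convergence when $\lambda_n\equiv1$ and $\sum_n\|\vv_{n+1}-\vv_n\|<\pinf$. Summable changes, measured in norm or in the Loewner order, are also assumed for nondegenerate metrics \cite{combvu,vuvarmet}, for the alternating direction method \cite{HYW}, and for the Douglas--Rachford splitting (DRS) \cite{LTD,ABDT}. In finite dimension, all these assumptions force the preconditioners to converge. Projective methods such as \cite{ACS} accept arbitrary bounded step-sizes, but they replace the last line of \eqref{ALG} by a projection.

Our main result goes beyond summability. Let $\eta_n$ bound the change of the preconditioners at iteration $n$ and, for this discussion, let $\lambda_n\equiv1$. We prove in Theorem~\ref{teo:main} that, if $\H$ and $\G$ are finite dimensional, then \eqref{ALG} converges to a solution whenever
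\begin{equation}\label{e:intro}
\sup_{N\ge1}\ \sum_{N\le n\le N^2}\eta_n<\pinf.
\end{equation}
We assume no boundedness of the iterates, no uniqueness of the solution, and no error bound. The same theorem covers relaxation, and it has a Hilbert space part, for summable changes, which contains \cite[Theorem~3.3]{BR}. Theorem~\ref{teo:sharp} shows that both parts are sharp. Summability is necessary in infinite dimension, and \eqref{e:intro} is necessary in finite dimension for nonincreasing sequences and for switching times with nondecreasing gaps.

Under \eqref{e:intro}, the quasi-Fej\'er inequality loses a constant factor on each of infinitely many intervals $[N,N^2]$, so it does not even give boundedness. We use it instead with approximate solutions as reference points. These form nested convex sets, and over each interval the algorithm moves by at most a constant times the distance to a smaller one of them. Sequences with this property have finite length in finite dimension. The proof of this fact draws on the theory of self-contracted curves \cite{MP,DDDL,DDD,ST}.

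Section~\ref{sec:prelim} contains the notation, the geometric results, and the analysis of an abstract fixed point iteration. Section~\ref{sec:pd} applies this analysis to \eqref{ALG}, and Section~\ref{sec:DR} proves sharpness by means of examples with $L=\id$. A computation needed for one of the examples is deferred to the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
Scalar products are written $\scal\cdot\cdot$, and $\weakly$ stands for weak convergence. A Euclidean space is a finite dimensional real Hilbert space. The projection onto a nonempty closed convex set $\Omega$ is $P_\Omega$. If $V$ is a monotone self-adjoint bounded linear operator, then $\|x\|_V=\sqrt{\scal x{Vx}}$ is a seminorm and $\|Vx\|\le\sqrt{\|V\|}\,\|x\|_V$. The graph, the set of zeros, and the resolvent of a set-valued operator $A$ are $\gra A$, $\zer A$, and $J_A=(\id+A)^{-1}$.

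We use the following standard facts from \cite{BC}. A monotone operator is maximally monotone if and only if its resolvent is defined everywhere, and this resolvent is nonexpansive. Every monotone operator has a maximally monotone extension. The sum of two maximally monotone operators, one of which has full domain, is maximally monotone. The graph of a maximally monotone operator is sequentially closed in the weak$\times$strong topology. Finally, a sequence of nonnegative numbers such that $E_{n+1}\le(1+\eta_n)E_n$, with $\eta_n\ge0$ and $\sum_n\eta_n<\pinf$, is convergent.

\subsection{Approximate projections onto nested convex sets}
Self-contracted curves in a bounded subset of a Euclidean space have finite length \cite{MP,DDDL}. We need a bound of this type for steps that are oblique to the separating hyperplanes. The last step of the proof below is the width argument of \cite{MP,DDDL}. Relaxed cone conditions appear in \cite{DDD}, and an induction on the dimension is used for arbitrary norms in \cite{ST}.

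\begin{lem}\label{lem:geo}
For every $d\in\N$ and $Q\ge1$ there exist $\kappa>0$ and $K>0$ with the following property. Let $y,w_0,\dots,w_N$ be points of a Euclidean space $X$ of dimension $d$, let $\nu_0,\dots,\nu_{N-1}$ belong to its closed unit ball, let $t_0\le\dots\le t_N$, set $\ell_n=t_{n+1}-t_n$, and let $\varepsilon\ge0$. Suppose that, whenever $0\le n<k\le N$,
\begin{align}
\|w_{n+1}-w_n\|&\le Q\ell_n,\label{g:a}\\
\scal{\nu_n}{w_k-w_n}&\ge\ell_n-\kappa(t_k-t_{n+1}),\label{g:b}\\
\scal{\nu_n}{y-w_n}&\ge\ell_n-\varepsilon.\label{g:c}
\end{align}
Then $t_N-t_0\le K(\|w_0-y\|+\varepsilon)$.
\end{lem}

\begin{proof}
We argue by induction on $d$. If $d=0$, then \eqref{g:b} with $k=n+1$ gives $\ell_n=0$. Let $d\ge1$, and let $\kappa'$ and $K'$ be the constants associated with $(d-1,2Q)$. We may suppose that $\kappa'\le1$. Set
\[
\beta=\frac{\kappa'}{8Q},\qquad\gamma=\frac{\beta}{1+4QK'}.
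\]
Let $0<\kappa\le\kappa'/4$. The constants $K_1$ and $\theta$ below depend only on $d$ and $Q$, and $\kappa$ is fixed at the end.

\emph{Step 1.} We show that there exists $K_1$ such that \eqref{g:a}--\eqref{g:c} imply
\begin{equation}\label{g:stab}
\max_{0\le n\le N}\|w_n-y\|\le K_1\Delta,\quad\text{where}\quad
\Delta=\|w_0-y\|+\varepsilon+\kappa(t_N-t_0).
\end{equation}
After a translation, $y=0$. By \eqref{g:c}, $\ell_n\le\|w_n\|+\varepsilon$, and hence
\begin{equation}\label{g:growth}
\|w_{n+1}\|\le(1+2Q)\max\{\|w_n\|,\Delta\}.
\end{equation}
This settles the case $\Delta=0$, so let $\Delta>0$. Choose $q$ such that any $q+1$ unit vectors of $X$ include two at distance at most $\gamma$. Set $K_1=(2+4Q)^q/\gamma$ and $R_i=(2+4Q)^i\Delta/\gamma$.

Suppose that \eqref{g:stab} fails. For $0\le i\le q$, the first point $w_n$ of norm larger than $R_i$ has norm at most $R_{i+1}/2$, by \eqref{g:growth}. Two of these $q+1$ points have directions at distance at most $\gamma$. We thus find indices $a<b$ such that, with $R=\|w_a\|$ and $e=w_b/\|w_b\|$,
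\[
\Delta\le\gamma R,\qquad\|w_b\|\ge2R,\qquad\|w_a-Re\|\le\gamma R.
\]
For $s\in[0,2R]$, the point $se$ is a convex combination of $0$ and $w_b$. Hence \eqref{g:b} and \eqref{g:c} yield
\begin{equation}\label{g:seg}
(\forall n<b)(\forall s\in[0,2R])\quad\scal{\nu_n}{se-w_n}\ge\ell_n-\gamma R.
\end{equation}
Let $b'$ be the first index after $a$ such that $\|w_{b'}-Re\|>\beta R$. It exists and $b'\le b$, because $\beta<1$. For $a\le n<b'$ we have $\|w_n-Re\|\le\beta R$, and the choices $s=0$ and $s=2R$ in \eqref{g:seg} give $|\scal{\nu_n}e|\le\beta+\gamma\le2\beta$. Let $P$ be the projection onto $\{e\}^\perp$. Since $2\beta Q=\kappa'/4$, we get, for $a\le n<k\le b'$,
\begin{align*}
\scal{P\nu_n}{Pw_k-Pw_n}&\ge\ell_n-\kappa(t_k-t_{n+1})-2\beta Q(t_k-t_n)\\
&\ge\frac{\ell_n}2-\kappa'\,\frac{t_k-t_{n+1}}2.
\end{align*}
The choice $s=\scal{w_n}e\in[0,2R]$ in \eqref{g:seg} gives $\scal{P\nu_n}{0-Pw_n}\ge\ell_n/2-\gamma R$. The induction hypothesis therefore applies to the points $(Pw_n)_{a\le n\le b'}$ and the numbers $t_n/2$. As $\|Pw_a\|\le\gamma R$, it yields $t_{b'}-t_a\le4K'\gamma R$. By \eqref{g:a}, $\|w_{b'}-Re\|\le(1+4QK')\gamma R=\beta R$, which contradicts the definition of $b'$.

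\emph{Step 2.} Set $\theta=(K_1+2)^{-d-2}$. Fix $n<N$ and, for $n<k\le N$, put $v_k=w_k-w_n$ and $s_k=t_k-t_n$. We show that some $a_n$ in the closed unit ball satisfies
\begin{equation}\label{g:cone}
\scal{a_n}{v_k}\ge\theta\|v_k\|-2\kappa s_k\qquad(n<k\le N).
\end{equation}
For a nonzero family $\pi=(\pi_k)_{n<k\le N}$ of nonnegative numbers, set
\[
|\pi|=\sum_k\pi_k,\qquad S(\pi)=\Big\|\sum_k\pi_kv_k\Big\|+2\kappa\sum_k\pi_ks_k,
\]
and let $l$ be the smallest index in its support. By \eqref{g:b}, the points $w_n,\dots,w_l$ satisfy \eqref{g:c} with $y$ and $\varepsilon$ replaced by $y'=\sum_k\pi_kw_k/|\pi|$ and $\varepsilon'=\kappa\sum_k\pi_ks_k/|\pi|$. Since $\kappa s_l\le\varepsilon'$, Step~1 gives $\|w_l-y'\|\le K_1S(\pi)/|\pi|$. Hence
\[
\pi_l\|v_l\|\le(K_1+1)S(\pi).
\]
In particular, deleting $l$ from the support multiplies $S$ by at most $K_1+2$. If the support has at most $d+2$ elements, deleting them one at a time gives $\sum_k\pi_k\|v_k\|\le S(\pi)/\theta$, that is,
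\[
\Big\|\sum_k\pi_kv_k\Big\|\ge\sum_k\pi_k(\theta\|v_k\|-2\kappa s_k).
\]
Carath\'eodory's theorem, applied to the points $(v_k,\theta\|v_k\|-2\kappa s_k)$ of $X\times\R$, extends this inequality to every probability vector $\pi$. The minimax theorem on the product of the unit ball and the simplex now gives \eqref{g:cone}.

\emph{Step 3.} Let $\mathcal A$ be a finite $\theta/2$-net of the closed unit ball, contained in it. For $a\in\mathcal A$, the function
\[
\varphi_a\colon n\mapsto\min_{n\le k\le N}\big(\scal a{w_k}+3\kappa t_k\big)
\]
is nondecreasing. Given $n<N$, pick $a\in\mathcal A$ with $\|a-a_n\|\le\theta/2$. By \eqref{g:b}, $\|v_k\|\ge\ell_n-\kappa s_k$, so \eqref{g:cone} gives $\scal a{v_k}+3\kappa s_k\ge\theta\ell_n/2$ for every $k>n$. Thus $\varphi_a(n+1)-\varphi_a(n)\ge\theta\ell_n/2$. Summing over $n$ and using \eqref{g:stab}, we obtain
\[
\frac\theta2(t_N-t_0)\le\sum_{a\in\mathcal A}\big(\varphi_a(N)-\varphi_a(0)\big)
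\le|\mathcal A|\big(2K_1\Delta+3\kappa(t_N-t_0)\big).
\]
Choose $\kappa\le\kappa'/4$ such that $|\mathcal A|(2K_1+3)\kappa\le\theta/4$. The conclusion follows with $K=8|\mathcal A|K_1/\theta$.
\end{proof}

In our application the steps carry small errors, and they are controlled by the distance to the set two indices ahead. The next result allows for both.

\begin{prop}\label{prop:nested}
Let $\Omega_0\supset\Omega_1\supset\cdots$ be closed convex subsets of a Euclidean space, all containing $0$. For every $j\in\N$, let $w_j\in\Omega_j$ and set $F_j=\max\{\dist(w_j,\Omega_{j+2}),2^{-j}\}$. Suppose that, for some $Q\ge1$, $\|w_{j+1}-w_j\|\le QF_j$ for every $j\in\N$. Then $\sum_jF_j<\pinf$.
\end{prop}

\begin{proof}
Since $F_j\le1+\|w_j\|$, we have $F_j\le1+\|w_j\|\le(1+Q)^j(1+\|w_0\|)$ by induction. Hence $F_{j+1}\le(2Q+1)F_j$ for infinitely many $j$. Set $i_0=0$. Given $i_k$, let $j_k$ be the first such index with $j_k\ge i_k$, and set $i_{k+1}=j_k+2$ and $G_k=F_{j_k}$. From $i_k$ to $j_k$ the numbers $F_j$ grow by a factor larger than $2Q+1$ at each step. Therefore
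\begin{equation}\label{n:group}
\sum_{i_k\le j<j_k}F_j\le\frac{G_k}{2Q},\qquad
\|w_{i_k}-w_{j_k}\|\le\frac{G_k}2,\qquad
\sum_{i_k\le j<i_{k+1}}F_j\le5QG_k.
\end{equation}
It suffices to prove that $\sum_kG_k<\pinf$.

Call $k$ \emph{essential} if $G_k=\dist(w_{j_k},\Omega_{i_{k+1}})$. The other indices satisfy $G_k=2^{-j_k}$, so their contribution is finite. If $k$ is essential, then \eqref{n:group} gives $\dist(w_{i_k},\Omega_{i_{k+1}})\ge G_k/2$. The unit vector $\nu_k$ pointing from $w_{i_k}$ to its projection onto $\Omega_{i_{k+1}}$ thus satisfies
\[
(\forall w\in\Omega_{i_{k+1}})\quad\scal{\nu_k}{w-w_{i_k}}\ge G_k/2.
\]
This applies to $w=0$ and to $w=w_{i_l}$ for every $l>k$. If $k<k'$ are consecutive essential indices, then $\sum_{k<l<k'}G_l\le2^{-j_k}\le G_k$, and \eqref{n:group} gives $\|w_{i_{k'}}-w_{i_k}\|\le10Q^2G_k$. Apply Lemma~\ref{lem:geo} to the finite initial segments of the sequence $(w_{i_k})_{k\text{ essential}}$, with the constant $20Q^2$, the lengths $G_k/2$, $y=0$, and $\varepsilon=0$. It bounds the partial sums of $\sum_{k\text{ essential}}G_k$ uniformly.
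\end{proof}

\subsection{Fixed point iterations with variable degenerate metrics}
We work in the following setting. Its Lipschitz assumption is the one used in \cite{BCLN,LMN}.

\begin{pro}\label{prob:abs}
Let $\MM$ be a maximally monotone operator on a real Hilbert space $\hh$ with $\zer\MM\ne\varnothing$, and let $\mu\ge1$. For every $n\in\N$, let $\vv_n$ be a monotone self-adjoint linear operator on $\hh$ such that $\|\vv_n\|\le\mu$ and $(\vv_n+\MM)^{-1}$ is single valued, everywhere defined, and $\mu$-Lipschitz. Find a common fixed point of the operators $\Ss_n=(\vv_n+\MM)^{-1}\circ\vv_n$.
\end{pro}

We have $\p=\Ss_n\x$ if and only if $\vv_n(\x-\p)\in\MM\p$, so $\fix\Ss_n=\zer\MM$. Given $\x_0\in\hh$ and $(\lambda_n)_{n\in\N}$ in $[0,2]$, consider the iteration
\begin{equation}\label{e:KM}
(\forall n\in\N)\quad\p_n=\Ss_n\x_n,\qquad\rr_n=\x_n-\p_n,\qquad\x_{n+1}=\x_n-\lambda_n\rr_n.
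\end{equation}
Throughout the paper we set
\begin{equation}\label{e:clock}
\Lambda_n=2+\sum_{k<n}\lambda_k,\qquad
\delta_n=\min\{\lambda_n,2-\lambda_n\},\qquad
\rho_n=\min\{1,2-\lambda_0,\dots,2-\lambda_n\}.
\end{equation}
Then $|1-\lambda_n|=1-\delta_n$, $\delta_n\le\lambda_n(2-\lambda_n)\le2\delta_n$, and $\rho_n\lambda_n\le2\delta_n$. Let $(\eta_n)_{n\in\N}$ be nonnegative numbers such that
\begin{equation}\label{e:var}
(\forall n\in\N)\quad\|\vv_{n+1}-\vv_n\|\le\rho_n^2\eta_n.
\end{equation}
The weights $\rho_n$ matter only if $\sup_n\lambda_n=2$. The next lemma is a quasi-Fej\'er estimate whose reference point need not be a solution.

\begin{lem}\label{lem:lyap}
In the context of Problem~\ref{prob:abs}, suppose that \eqref{e:KM} and \eqref{e:var} hold. Let $(\y,\bv)\in\gra\MM$, and set $\chi=4\mu^3$,
\[
E_n=\|\x_n-\y\|_{\vv_n}^2+\frac{\rho_n^2\|\rr_n\|^2}{2\chi}+\|\bv\|^2,
\qquad
h_n=\max\big\{\rho_n^2\|\rr_n\|^2,\ \chi\|\rr_n\|_{\vv_n}^2\big\}.
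\]
There exists $C$, depending only on $\mu$, such that, for every $n\in\N$,
\begin{align}
\|\p_n-\y\|&\le C\sqrt{E_n},\label{l:p}\\
h_{n+1}&\le(1+C\eta_n)h_n,\label{l:h}\\
E_{n+1}&\le(1+C\eta_n)E_n-\frac{\delta_nh_n}{2\chi}+C\lambda_n\|\bv\|\sqrt{E_n}.\label{l:E}
\end{align}
Moreover, if $k\le n$ and $\Pi_{k,n}=\exp(C\sum_{k\le i<n}\eta_i)$, then
\begin{align}
\sqrt{E_n}&\le\Pi_{k,n}\big(\sqrt{E_k}+C\Lambda_n\|\bv\|\big),\label{l:stab}\\
h_n\sum_{k\le i<n}\delta_i&\le2\chi\,\Pi_{k,n}^2E_k\quad\text{when }\bv=\bm0.\label{l:rate}
\end{align}
\end{lem}

\begin{proof}
The value of $C$ may increase from line to line. Put $b_n=\|\rr_n\|_{\vv_n}$ and $g_n=\rho_n\|\rr_n\|$. Since $\y=(\vv_n+\MM)^{-1}(\vv_n\y+\bv)$, we have $\|\p_n-\y\|\le\mu^{3/2}\|\x_n-\y\|_{\vv_n}+\mu\|\bv\|$. This proves \eqref{l:p}.

Let $\hat\rr=\x_{n+1}-\Ss_n\x_{n+1}$ and $\bm d=\hat\rr-\rr_n$. The monotonicity of $\MM$ gives $\|\bm d\|_{\vv_n}^2\le-\lambda_n\scal{\bm d}{\vv_n\rr_n}$. Hence $\scal{\bm d}{\vv_n\rr_n}\le0$ (note that $\bm d=\bm0$ if $\lambda_n=0$), and
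\begin{equation}\label{l:1}
\|\hat\rr\|_{\vv_n}^2\le b_n^2+(2-\lambda_n)\scal{\bm d}{\vv_n\rr_n}\le b_n^2.
\end{equation}
From $\hat\rr=(1-\lambda_n)\rr_n+\Ss_n\x_n-\Ss_n\x_{n+1}$ we get
\begin{equation}\label{l:2}
\|\hat\rr\|\le(1-\delta_n)\|\rr_n\|+\mu^{3/2}\lambda_nb_n\le C\|\rr_n\|.
\end{equation}
The points $\Ss_{n+1}\x_{n+1}$ and $\Ss_n\x_{n+1}$ are the images under $(\vv_{n+1}+\MM)^{-1}$ of $\vv_{n+1}\x_{n+1}$ and $\vv_{n+1}\x_{n+1}+(\vv_n-\vv_{n+1})\hat\rr$, respectively. Thus $\|\rr_{n+1}-\hat\rr\|\le\mu\|\vv_{n+1}-\vv_n\|\,\|\hat\rr\|$. Since $\|\vv_{n+1}-\vv_n\|\le2\mu$, it follows that $\|\rr_{n+1}\|^2-\|\hat\rr\|^2$ and $b_{n+1}^2-\|\hat\rr\|_{\vv_n}^2$ are both at most
\[
C\|\vv_{n+1}-\vv_n\|\,\|\rr_n\|^2\le C\eta_ng_n^2.
\]
By \eqref{l:2}, $\rho_n\|\hat\rr\|\le(1-\delta_n)g_n+\delta_n\sqrt\chi\,b_n$. Using \eqref{l:1}, $\rho_{n+1}\le\rho_n\le1$, and the convexity of the square, we obtain
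\begin{equation}\label{l:3}
b_{n+1}^2\le b_n^2+C\eta_ng_n^2,\qquad
g_{n+1}^2\le(1-\delta_n)g_n^2+\delta_n\chi b_n^2+C\eta_ng_n^2.
\end{equation}
These inequalities imply \eqref{l:h}.

Next, since $\vv_n\rr_n\in\MM\p_n$ and $\bv\in\MM\y$,
\begin{align*}
\|\x_{n+1}-\y\|_{\vv_n}^2
&=\|\x_n-\y\|_{\vv_n}^2-\lambda_n(2-\lambda_n)b_n^2-2\lambda_n\scal{\vv_n\rr_n}{\p_n-\y}\\
&\le\|\x_n-\y\|_{\vv_n}^2-\delta_nb_n^2+2\lambda_n\|\bv\|\,\|\p_n-\y\|.
\end{align*}
Replacing $\vv_n$ by $\vv_{n+1}$ on the left adds at most
\[
\rho_n^2\eta_n\|\x_{n+1}-\y\|^2\le2\eta_n(\|\p_n-\y\|^2+g_n^2)\le C\eta_nE_n.
\]
Adding the second inequality in \eqref{l:3} divided by $2\chi$, and using \eqref{l:p}, we get \eqref{l:E}.

Now fix $C$. By \eqref{l:E}, $\sqrt{E_{n+1}}\le(1+C\eta_n)\sqrt{E_n}+C\lambda_n\|\bv\|$, which yields \eqref{l:stab}. If $\bv=\bm0$, dividing \eqref{l:E} at index $i$ by $\Pi_{k,i+1}$ and summing gives $\sum_{k\le i<n}\delta_ih_i\le2\chi\Pi_{k,n}E_k$. Since $h_n\le\Pi_{k,n}h_i$ for $k\le i<n$ by \eqref{l:h}, this proves \eqref{l:rate}.
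\end{proof}

We can now prove the convergence of \eqref{e:KM}. The uniqueness of the weak cluster point in \ref{a:i} is obtained as in \cite{BCLN,LMN}.

\begin{prop}\label{prop:abs}
In the context of Problem~\ref{prob:abs}, suppose that \eqref{e:KM} and \eqref{e:var} hold and that $\sum_n\lambda_n(2-\lambda_n)=\pinf$.
\begin{enumerate}[label=\rm(\roman*)]
\item\label{a:i} Suppose that $\sum_n\eta_n<\pinf$, and let $\vv=\lim\vv_n$. Then $\p_n\weakly\hat\x$ and $\vv_n\x_n\weakly\vv\hat\x$ for some $\hat\x\in\zer\MM$. If $\sup_n\lambda_n<2$, then $\x_n\weakly\hat\x$.
\item\label{a:ii} Suppose that $\hh$ is finite dimensional, that $\sup_n\lambda_n<2$, and that
\begin{equation}\label{e:window}
\sup_{t\ge2}\ \sum_{\{n\,\mid\,t\le\Lambda_n\le t^2\}}\eta_n<\pinf.
\end{equation}
Then $\x_n\to\hat\x$ for some $\hat\x\in\zer\MM$, and $\|\x_n-\p_n\|=o(\Lambda_n^{-1/2})$.
\end{enumerate}
\end{prop}

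\begin{proof}
\ref{a:i}: Apply Lemma~\ref{lem:lyap} with $\y\in\zer\MM$ and $\bv=\bm0$. The sequence $(E_n)_{n\in\N}$ converges, $(\p_n)_{n\in\N}$ is bounded, and $h_n\to0$ by \eqref{l:rate}. Hence $\vv_n\rr_n\to\bm0$, and every weak cluster point of $(\p_n)_{n\in\N}$ lies in $\zer\MM$. Since $h_n\to0$ and $\|\vv_n-\vv\|\to0$, the sequence $(\|\p_n-\y\|_\vv^2)_{n\in\N}$ has the same limit as $(E_n)_{n\in\N}$.

If $\y$ and $\y'$ are weak cluster points, it follows that $\scal{\p_n}{\vv(\y-\y')}$ converges. Thus $\|\y-\y'\|_\vv=0$ and
\[
\|\y-\y'\|=\|\Ss_n\y-\Ss_n\y'\|\le\mu\|\vv_n(\y-\y')\|\to0.
\]
Therefore $\p_n\weakly\hat\x\in\zer\MM$ and $\vv_n\x_n=\vv_n\p_n+\vv_n\rr_n\weakly\vv\hat\x$. If $\sup_n\lambda_n<2$, then $\inf_n\rho_n>0$, and $h_n\to0$ gives $\rr_n\to\bm0$.

\ref{a:ii}: After a translation, $\bm0\in\zer\MM$. Let $\rho=\inf_n\rho_n>0$, so that $\delta_n\ge\rho\lambda_n/2$. Below, $C$ denotes constants independent of $j$ and $n$. Set
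\[
T_j=2^{16^j},\qquad n_j=\min\{n\in\N\mid\Lambda_n\ge T_j\},\qquad\w_j=\p_{n_j}.
\]
Then $0=n_0<n_1<\cdots$ and $\Lambda_{n_j}\le2T_j$. The interval $[T_j,T_{j+1}]$ is the union of four intervals of the form $[t,t^2]$. Hence \eqref{e:window} gives $\Pi_{n_j,n_{j+1}}\le C$ and $\Pi_{0,n_j}\le C^j$. Lemma~\ref{lem:lyap} with $\y=\bv=\bm0$ and $k=0$ yields
\begin{equation}\label{a:crude}
(\forall j\ge1)\quad\|\w_j\|\le C^j\quad\text{and}\quad\|\rr_{n_j}\|\le C^jT_j^{-1/2}.
\end{equation}

In the spirit of the enlargements of \cite{BIS}, define
\[
\Omega_j=\big\{\w\in\hh\ \big|\ (\forall(\y,\bv)\in\gra\MM)\ \ \scal\bv{\w-\y}\le T_j^{-1/4}(1+\|\y\|)\big\}.
\]
These sets are closed, convex, and nested, and they contain $\bm0$. For every $(\y,\bv)\in\gra\MM$, monotonicity gives
\[
\scal\bv{\w_j-\y}\le\scal{\vv_{n_j}\rr_{n_j}}{\w_j-\y}\le\mu\|\rr_{n_j}\|(1+\|\w_j\|)(1+\|\y\|).
\]
By \eqref{a:crude}, there exists $j_0\ge1$ such that $\w_j\in\Omega_j$ for every $j\ge j_0$.

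Fix $j\ge j_0$, and set $D_j=\dist(\w_j,\Omega_{j+2})$, $\w'=P_{\Omega_{j+2}}\w_j$, $\y=J_\MM\w'$, and $\bv=\w'-\y\in\MM\y$. Both $J_\MM$ and $P_{\Omega_{j+2}}$ are nonexpansive and fix $\bm0$, so $\|\y\|\le\|\w_j\|$. Since $\w'\in\Omega_{j+2}$,
\begin{equation}\label{a:v}
\|\bv\|^2=\scal\bv{\w'-\y}\le T_{j+2}^{-1/4}(1+\|\w_j\|)\le C^jT_{j+1}^{-4}.
\end{equation}
Apply Lemma~\ref{lem:lyap} to this pair $(\y,\bv)$. As $\|\w_j-\y\|\le D_j+\|\bv\|$, we have $\sqrt{E_{n_j}}\le C(D_j+\|\rr_{n_j}\|+\|\bv\|)$. Moreover, $\|\rr_n\|\le C\sqrt{E_n}$ because $\rho>0$. For $n_j\le n\le n_{j+1}$, we deduce from \eqref{l:p}, \eqref{l:stab}, \eqref{a:crude}, and \eqref{a:v} that
\begin{equation}\label{a:block}
\|\x_n-\w_j\|+\|\p_n-\w_j\|\le C\big(D_j+\|\rr_{n_j}\|+T_{j+1}\|\bv\|\big)\le C\max\{D_j,2^{-j}\}.
\end{equation}

Taking $n=n_{j+1}$, we see that Proposition~\ref{prop:nested} applies to $(\w_{j_0+j})_{j\in\N}$ and $(\Omega_{j_0+j})_{j\in\N}$. Hence $\sum_jD_j<\pinf$, and $(\w_j)_{j\in\N}$ converges to some $\hat\x$. By \eqref{a:block}, $\x_n\to\hat\x$ and $\p_n\to\hat\x$. Since $\MM\p_n\ni\vv_n\rr_n\to\bm0$, we get $\hat\x\in\zer\MM$.

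Finally, apply \eqref{l:rate} with $\y=\hat\x$, taking for $k$ the first index such that $\Lambda_k\ge\sqrt{\Lambda_n}$. As $n\to\pinf$, we have $E_k\to0$, while $\Pi_{k,n}$ stays bounded by \eqref{e:window}, and $\sum_{k\le i<n}\delta_i\ge\rho(\Lambda_n-\sqrt{\Lambda_n}-2)/2$. Thus $\Lambda_nh_n\to0$.
\end{proof}

\section{Application to primal-dual algorithms with variable preconditioners}\label{sec:pd}

Set $\hh=\H\oplus\G$ and
\begin{equation}\label{e:defM}
\MM\colon(x,u)\mapsto(Ax+L^*u)\times(B^{-1}u-Lx).
\end{equation}
This operator is the sum of a maximally monotone operator and a bounded skew one. It is therefore maximally monotone, and $\zer\MM=\bm Z$ (see \cite{skew}). We first check that \eqref{ALG} fits into Section~\ref{sec:prelim}.

\begin{prop}\label{prop:V}
In the context of Problem~\ref{prob:main}, suppose that \eqref{e:precond} holds. Then the operators defined in \eqref{e:defV} and \eqref{e:defM} satisfy the assumptions of Problem~\ref{prob:abs}, and
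\begin{equation}\label{e:Vvar}
\|\vv_{n+1}-\vv_n\|\le\alpha^{-2}\big(\|\Upsilon_{n+1}-\Upsilon_n\|+\|\Sigma_{n+1}-\Sigma_n\|\big).
\end{equation}
Moreover, \eqref{ALG} coincides with \eqref{e:KM} for $\x_n=(x_n,u_n)$ and $\p_n=(p_{n+1},q_{n+1})$.
\end{prop}

\begin{proof}
The operator $\vv_n$ is self-adjoint and $\|\vv_n\|\le\alpha^{-1}+\|L\|$. By \eqref{e:precond},
\[
\scal{(x,u)}{\vv_n(x,u)}\ge\big(\|\Upsilon_n^{-1/2}x\|-\|\Sigma_n^{-1/2}u\|\big)^2\ge0.
\]
The inclusion $(a,b)\in(\vv_n+\MM)(p,q)$ is equivalent to
\[
p=(\Upsilon_n^{-1}+A)^{-1}a\quad\text{and}\quad q=(\Sigma_n^{-1}+B^{-1})^{-1}(b+2Lp).
\]
The operators inverted here are maximally monotone and $\alpha$-strongly monotone, so their inverses are everywhere defined and $\alpha^{-1}$-Lipschitz. Hence $(\vv_n+\MM)^{-1}$ is Lipschitz, uniformly in $n$. Taking $(a,b)=\vv_n(x_n,u_n)$ gives the first two lines of \eqref{ALG}. Lastly, \eqref{e:Vvar} follows from $\Upsilon_{n+1}^{-1}-\Upsilon_n^{-1}=\Upsilon_{n+1}^{-1}(\Upsilon_n-\Upsilon_{n+1})\Upsilon_n^{-1}$ and the same identity for $\Sigma_n$.
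\end{proof}

The following theorem is our main result.

\begin{teo}\label{teo:main}
In the context of Problem~\ref{prob:main}, let $(\Upsilon_n)_{n\in\N}$ and $(\Sigma_n)_{n\in\N}$ satisfy \eqref{e:precond}, and let $(\lambda_n)_{n\in\N}$ be a sequence in $[0,2]$ such that $\sum_n\lambda_n(2-\lambda_n)=\pinf$. Define $\Lambda_n$ and $\rho_n$ by \eqref{e:clock}, and let $(\eta_n)_{n\in\N}$ be nonnegative numbers such that
\begin{equation}\label{e:budget}
(\forall n\in\N)\quad\|\Upsilon_{n+1}-\Upsilon_n\|+\|\Sigma_{n+1}-\Sigma_n\|\le\rho_n^2\eta_n.
\end{equation}
Then, for every $(x_0,u_0)\in\H\times\G$, the sequences generated by \eqref{ALG} satisfy the following.
\begin{enumerate}[label=\rm(\roman*)]
\item\label{m:i} Suppose that $\sum_n\eta_n<\pinf$. Then $(p_n,q_n)\weakly(\hat x,\hat u)$ for some $(\hat x,\hat u)\in\bm Z$, and $\vv_n(x_n,u_n)\weakly\vv(\hat x,\hat u)$, where $\vv=\lim\vv_n$. If $\sup_n\lambda_n<2$, then also $(x_n,u_n)\weakly(\hat x,\hat u)$.
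\item\label{m:ii} Suppose that $\H$ and $\G$ are finite dimensional, that $\sup_n\lambda_n<2$, and that
\[
\sup_{t\ge2}\ \sum_{\{n\,\mid\,t\le\Lambda_n\le t^2\}}\eta_n<\pinf.
\]
Then $(x_n,u_n)$ and $(p_n,q_n)$ converge to the same point of $\bm Z$, and
\[
\|(x_n,u_n)-(p_{n+1},q_{n+1})\|=o(\Lambda_n^{-1/2}).
\]
\end{enumerate}
\end{teo}

\begin{proof}
By Proposition~\ref{prop:V}, \eqref{e:var} holds with $\alpha^{-2}\eta_n$ in place of $\eta_n$. Both assertions follow from Proposition~\ref{prop:abs}.
\end{proof}

\begin{rem}\label{rem:main}
\leavevmode
\begin{enumerate}
\item For fixed preconditioners, \eqref{e:budget} holds with $\eta_n\equiv0$, whatever the relaxation parameters. If, in addition, $\ran\vv$ is closed, then $\vv$ has a bounded inverse on its range, and \ref{m:i} gives
\[
P_{\ran\vv}(x_n,u_n)\weakly\hat\y=P_{\ran\vv}(\hat x,\hat u).
\]
The norms $\|\cdot\|$ and $\|\cdot\|_\vv$ are equivalent on $\ran\vv$, and $\Ss_0\hat\y=\Ss_0(\hat x,\hat u)=(\hat x,\hat u)$. In particular, $\hat\y\in\fix(P_{\ran\vv}\circ\Ss_0)$. This is the conclusion of \cite[Theorem~3.3]{BR}.
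\item Part \ref{m:i} stays close to earlier work. Fixed preconditioners are covered by \cite{BCLN}, and the case $\lambda_n\equiv1$ by \cite[Corollary~2.7]{LMN}. The main novelty is part \ref{m:ii}, together with its converse below.
\item\label{r:clock} Suppose that $0<\inf_n\lambda_n\le\sup_n\lambda_n<2$. Then $\Lambda_n/(n+2)$ lies between two positive constants. For large $N$, the indices in $[N,N^2]$ satisfy $N^{1/2}\le\Lambda_n\le N^4$, and the same holds with the roles of $n$ and $\Lambda_n$ exchanged. Hence \eqref{e:window} is equivalent to \eqref{e:intro}.
\item Condition \eqref{e:intro} holds if $\eta_n=O(1/(n\log n))$. For $L\ne0$, an example is given by the critical step-sizes $\tau_n=2+\sin\log\log(n+3)$ and $\sigma_n=1/(\tau_n\|L\|^2)$, which have no limit. It also holds if the preconditioners change only at the iterations $\lceil2^{q^j}\rceil$, where $q>1$ is fixed. The new pair may then be any pair satisfying \eqref{e:precond}, and it may depend on the previous iterates.
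\end{enumerate}
\end{rem}

\subsection{Case $L=\id$: Douglas--Rachford splitting and sharpness}\label{sec:DR}
When $L=\id$ and $\Sigma_n=\Upsilon_n^{-1}$, the preconditioners are critical and \eqref{ALG} is the primal-dual form of DRS studied in \cite{BR}, now with a variable preconditioner. This case is enough to show that Theorem~\ref{teo:main} is sharp.

From now on $\lambda_n\equiv1$, so that $\rho_n\equiv1$. We call a nonnegative sequence $(\eta_n)_{n\in\N}$ \emph{safe} for a class of spaces if $\big((x_n,u_n)\big)_{n\in\N}$ converges weakly for every instance of Problem~\ref{prob:main} in these spaces, every initial point, and all preconditioners satisfying \eqref{e:precond} and \eqref{e:budget}. We call it \emph{regular} if one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item\label{reg:a} It is nonincreasing.
\item\label{reg:b} It equals a constant $\eta>0$ on an infinite set $\mathcal S\subset\N$ and vanishes elsewhere, and the gaps between consecutive elements of $\mathcal S$ are nondecreasing.
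\end{enumerate}

\begin{teo}\label{teo:sharp}
Let $(\eta_n)_{n\in\N}$ be a sequence of nonnegative numbers.
\begin{enumerate}[label=\rm(\roman*)]
\item\label{s:i} It is safe for real Hilbert spaces if and only if $\sum_n\eta_n<\pinf$.
\item\label{s:ii} Suppose that it is regular. Then it is safe for Euclidean spaces if and only if \eqref{e:intro} holds. If \eqref{e:intro} fails, there is an instance with $\H=\G=\R^4$, $L=\id$, $\Upsilon_n=\tau_n\id$, $\Sigma_n=\tau_n^{-1}\id$, and $\tau_n\in\left]1/2,2\right[$, in which \eqref{e:budget} holds and $(x_n)_{n\in\N}$ is unbounded.
\end{enumerate}
\end{teo}

\begin{proof}
Sufficiency follows from Theorem~\ref{teo:main} and Remark~\ref{rem:main}(\ref{r:clock}). We prove necessity.

\ref{s:i}: Suppose that $\sum_n\eta_n=\pinf$. Let $\H=\G=\ell^2$ with orthonormal basis $(e_j)_{j\in\N}$, and let $L=\id$ and $B=0$. Let $A$ be the diagonal operator with $Ae_0=0$ and $Ae_j=\omega_je_j$ for $j\ge1$, where the numbers $\omega_j\in\left]0,1\right]$ are chosen below. Given vectors $v_n\perp e_0$ with nonnegative coordinates and $\|v_n\|\le1/2$, set
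\[
\Upsilon_n\colon x\mapsto x-\scal{v_n}xe_0-\scal{e_0}xv_n,\qquad\Sigma_n=\Upsilon_n^{-1}.
\]
Then \eqref{e:precond} holds with $\alpha=1/2$, and \eqref{e:budget} holds if $\|v_{n+1}-v_n\|\le\eta_n/5$. Start from $x_0=\sum_{j\ge1}e_j/j$ and $u_0=0$. Then $u_n\equiv0$ and $x_{n+1}+\Upsilon_nAx_{n+1}=x_n$. In coordinates,
\[
x_{n,j}=\frac{(1+\omega_j)^{-n}}j\quad(j\ge1),\qquad
x_{n+1,0}=x_{n,0}+\sum_{j\ge1}v_{n,j}(x_{n,j}-x_{n+1,j}).
\]
Let $v_0=0$ and proceed as follows for $j=1,2,\dots$. Move $v_n$ along a segment to $e_j/2$, by steps of length at most $\eta_n/5$. It arrives at a finite time $a_j$. Choose $\omega_j$ such that $(1+\omega_j)^{-a_j}\ge2/3$, and keep $v_n=e_j/2$ until $(1+\omega_j)^{-n}\le1/3$. During this stage, the nondecreasing sequence $(x_{n,0})_{n\in\N}$ gains at least $1/(6j)$. Hence it is unbounded.

\ref{s:ii}: Suppose that $(\eta_n)_{n\in\N}$ is regular and that \eqref{e:intro} fails. Call a finite or infinite sequence $(\tau_n)$ in $\left]1/2,2\right[$ \emph{admissible} if $|\tau_{n+1}-\tau_n|\le\eta_n/5$ for all $n$. This implies \eqref{e:budget}. In case \ref{reg:b} we also require $\tau_n\in\{\tau_*,1/\tau_*\}$, where $\tau_*\in\left]1,2\right[$ is fixed and satisfies $\tau_*-1/\tau_*\le\eta/5$.

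\emph{Step 1: reduction to the plane.} Identify $\R^2$ with $\CC$ and let $\H=\G=\CC^2$. Let $\Phi$ be a maximally monotone operator on $\CC$ with $0\in\Phi0$. Let $B$ be the normal cone operator of $\CC\times\{0\}$, so that the resolvents of $B^{-1}$ are the projection onto $\{0\}\times\CC$. Define $A$, a partial inverse in the sense of \cite{Spingarn}, by
\[
\gra A=\big\{\big((p,m),(m,a)\big)\ \big|\ p,a\in\CC,\ m\in\Phi(p+a)\big\}.
\]
Then $A$ is monotone. For $\tau>0$ we have $J_{\tau A}(z',z'')=(z'-\tau m,m)$, where $(\zeta,m)$ is the unique point of $\gra\Phi$ such that $\zeta+(\tau+1/\tau)m=z'+z''/\tau$. Hence $A$ is maximally monotone, and $(0,0)\in\bm Z$.

Start from $x_0=(1,0)$ and $u_0=0$, and write $x_n=(\xi_n,m_n)$ and $u_n=(0,\upsilon_n)$. The dual update reads $\upsilon_{n+1}=\upsilon_n+(2m_{n+1}-m_n)/\tau_n$. With $\tau_{-1}=\tau_0$, set
\[
\zeta_n=\xi_n-\upsilon_n+\frac{m_n}{\tau_{n-1}},\qquad
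c_n=\tau_n+\frac1{\tau_n},\qquad
d_n=\frac1{\tau_n}-\frac1{\tau_{n-1}}.
\]
Then $2\le c_n\le5/2$ and $|d_n|\le3/2$, and \eqref{ALG} becomes
\begin{equation}\label{e:plane}
\zeta_{n+1}+c_nm_{n+1}=\zeta_n+d_nm_n,\qquad
m_{n+1}\in\Phi\zeta_{n+1},\qquad
\xi_{n+1}=\xi_n-\tau_nm_{n+1},
\end{equation}
with $\zeta_0=\xi_0=1$ and $m_0=0$. These relations determine the orbit uniquely. As long as $m_n=\ii\omega\zeta_n$ for a fixed $\omega\ge0$, they reduce to
\begin{equation}\label{e:linear}
\zeta_{n+1}=\frac{1+\ii d_n\omega}{1+\ii c_n\omega}\,\zeta_n,\qquad
\xi_{n+1}=\xi_n-\ii\omega\tau_n\zeta_{n+1},
\end{equation}
and then $|\zeta_{n+1}|\le|\zeta_n|$. Lemma~\ref{lem:res} in the Appendix shows that \eqref{e:linear} can move $\xi_n$ arbitrarily far. We now build a single $\Phi$ for which this happens infinitely often.

\emph{Step 2: a rotation that vanishes near the origin.} For $t>0$, let $\mathbb D_t=\{\zeta\in\CC\mid|\zeta|\le t\}$ and
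\[
\Psi_t=(-\ii\,\id+t\,\partial|\cdot|)^{-1}+t\,\partial\dist(\cdot,\mathbb D_t).
\]
The map $m\mapsto-\ii m+tm/|m|$ is a bijection from $\CC\setminus\{0\}$ onto $\CC\setminus\mathbb D_t$. So the first term is single valued, is defined everywhere, and vanishes on $\mathbb D_t$. Hence $\Psi_t$ is maximally monotone with full domain, $0\in\Psi_t\zeta$ on $\mathbb D_t$, and $\Psi_t\zeta=\{0\}$ when $|\zeta|<t$. For every $(\zeta,m)\in\gra\Psi_t$,
\begin{equation}\label{e:Psi}
|m-\ii\zeta|\le2t,\qquad|m|\le3|\zeta|,\qquad\text{and}\qquad
|\zeta|>t\ \Rightarrow\ \scal m\zeta\ge t|\zeta|.
\end{equation}

\emph{Step 3: induction.} We construct positive numbers $t_0>t_1>\cdots$, numbers $\omega_j\in\left]0,2^{-j}/24\right]$, indices $N_0<N_1<\cdots$, and an admissible sequence $(\tau_n)_{n\in\N}$ with the following property. For every $j$, the orbit of \eqref{e:plane} for $\Phi_j=\sum_{l\le j}\omega_l\Psi_{t_l}$ satisfies
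\begin{equation}\label{e:large}
|\xi_{N_l}|>l\qquad(0\le l\le j).
\end{equation}
Two observations will be used. First, $|m|\le|\zeta|/4$ on $\gra\Phi_j$, so $\zeta_n\ne0$ implies $\zeta_{n+1}\ne0$ along this orbit. Second, if $\zeta+cm=z$ and $m\in\Phi\zeta+e$, then $\zeta=J_{c\Phi}(z-ce)$. Hence, over finitely many iterations, the orbit for $\Phi_j+\ii\omega\id$ depends continuously on $\omega$. By \eqref{e:Psi}, it is also the limit, as $t\downarrow0$, of the orbit for $\Phi_j+\omega\Psi_t$.

Take $t_0=1$, $\omega_0=1/24$, $N_0=0$, and any admissible $\tau_0$. Suppose that $\Phi_j$ and $\tau_0,\dots,\tau_{N_j}$ have been constructed. Keep $\tau_n$ constant after $N_j$, and consider the orbit for $\Phi_j+\ii\omega\id$ with $\omega\in[0,1]$. For $n>N_j$ we have $d_n=0$. Taking the scalar product of the first relation in \eqref{e:plane} with $\zeta_{n+1}$ and using \eqref{e:Psi}, we get
\[
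|\zeta_{n+1}|\le\max\{t_j,\ |\zeta_n|-2\omega_jt_j\}.
\]
So there exists $T\ge N_j+2$, independent of $\omega$, such that $\zeta_{T-1}\in\mathbb D_{t_j}$. On this disc $0\in\Phi_j\zeta$. By uniqueness, for every admissible extension of $\tau_0,\dots,\tau_T$ and every $n\ge T$, we have $\zeta_n\in\mathbb D_{t_j}$ and $m_n=\ii\omega\zeta_n$, and \eqref{e:linear} holds.

For all sufficiently small $\omega$, the inequalities \eqref{e:large} remain valid, $|\xi_T|$ is bounded, and $|\zeta_T|$ is bounded away from $0$. Since $\xi_n-\xi_T$ is proportional to $\zeta_T$, Lemma~\ref{lem:res} provides such a value $\omega_{j+1}\le2^{-j-1}/24$, an index $N_{j+1}>T$, and an admissible extension up to $N_{j+1}$ for which $|\xi_{N_{j+1}}|>j+1$. These finitely many strict inequalities persist when $\ii\omega_{j+1}\id$ is replaced by $\omega_{j+1}\Psi_{t_{j+1}}$ with $t_{j+1}<t_j$ small enough. This completes the induction.

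\emph{Step 4: passage to the limit.} Along the orbit for $\Phi_j$ we have $|m_n|\le|\zeta_n|/4$ and $|\zeta_{n+1}|\le|\zeta_n+d_nm_n|\le2|\zeta_n|$. Thus, for each $n$, the triple $(\zeta_n,m_n,\xi_n)$ is bounded uniformly in $j$. Along a diagonal subsequence of indices $j$, it converges for every $n$. The limit pairs $(\zeta_n,m_n)_{n\ge1}$, together with $(0,0)$, form a monotone set. Let $\Phi$ be a maximally monotone extension of this set. The limit sequence satisfies \eqref{e:plane}, so it is the orbit for $\Phi$, and $|\xi_{N_l}|\ge l$ for every $l\in\N$.
\end{proof}

\begin{rem}
\leavevmode
\begin{enumerate}
\item In finite dimension, changing the step-size of DRS at the iterations $2^{2^j}$ is safe. Changing it at the iterations $2^j$, or even $2^{j^k}$ for a fixed integer $k\ge1$, is not, however small the permitted jump $\eta>0$ is. For $s\ge0$, the sequence $\eta_n=1/\big((n+2)\log^s(n+2)\big)$ is safe in finite dimension if and only if $s\ge1$, and in Hilbert spaces if and only if $s>1$.
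\item The example explains the interval $[N,N^2]$. A rotation of angular speed $1/N$ needs about $N$ iterations to complete a turn, and the resolvent needs about $N^2$ iterations to damp it. Changes of the preconditioners made between these two times can resonate with it.
\item The example in \ref{s:i} is a convex quadratic minimization problem, whereas the one in \ref{s:ii} is built from skew operators. We do not know whether \eqref{e:intro} can be weakened for finite dimensional convex optimization. Nor do we claim that it is necessary for sequences that are not regular, or that the weights $\rho_n^2$ are optimal.
\end{enumerate}
\end{rem}

\section{Appendix}

We keep the notation of the proof of Theorem~\ref{teo:sharp}\ref{s:ii}.

\begin{lem}\label{lem:res}
Suppose that $(\eta_n)_{n\in\N}$ is regular and that \eqref{e:intro} fails. Let $\tau_0,\dots,\tau_T$ be admissible, and let $\Gamma>0$ and $\bar\omega>0$. Then there exist $\omega\in\left]0,\bar\omega\right[$, $T'>T$, and an admissible extension $\tau_0,\dots,\tau_{T'}$ such that the solution to \eqref{e:linear} for $n\ge T$ with $\zeta_T=1$ satisfies $|\xi_{T'}-\xi_T|>\Gamma$.
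\end{lem}

\begin{proof}
An interval $[t,t^2]$ is covered by two intervals of the form $[s,s^{3/2}]$. For a fixed integer $a$ and large $s$, we have $[s,s^{3/2}]\subset[aN,N^2[$ with $N=\lfloor s^{3/4}\rfloor+1$. The failure of \eqref{e:intro} therefore implies
\begin{equation}\label{p:fail}
(\forall a\ge1)\quad\limsup_{N\to\pinf}\ \sum_{aN\le n<N^2}\eta_n=\pinf.
\end{equation}
In both cases below, $N$ can be taken arbitrarily large, $T'\le N^2$, and $0<\omega\le2/N$. Since $(1+25/N^2)^{-1/2}\le|\zeta_{n+1}/\zeta_n|\le1$, this gives
\[
\vartheta\le|\zeta_n|\le1\quad(T\le n\le T'),\quad\text{where}\quad\vartheta=e^{-13}.
\]
Let $\beta\colon\tau\mapsto\tau^2/(1+\tau^2)$ and $\beta_n=\beta(\tau_n)=\tau_n/c_n$. By \eqref{e:linear},
\begin{equation}\label{p:X}
\xi_{T'}-\xi_T=Y-\ii\omega\sum_{T\le n<T'}\beta_nd_n\zeta_n,
\quad\text{where}\quad
Y=\sum_{T\le n<T'}\beta_n(\zeta_{n+1}-\zeta_n).
\end{equation}
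In both constructions $\sum_n|d_n|$ is bounded independently of $N$, so the term following $Y$ in \eqref{p:X} tends to $0$ as $N\to\pinf$. It remains to make $|Y|$ large. The constants implicit in $O(\cdot)$ are absolute.

\emph{Case \ref{reg:a}.} We may assume that $\eta_n\le1/(n+1)$, because \eqref{e:intro} still fails for the nonincreasing sequence $\min\{\eta_n,1/(n+1)\}$. This is clear if $(n\eta_n)_{n\in\N}$ is bounded. Otherwise, for every $a$, there are arbitrarily large $n$ with $\eta_n\ge a/n$. The new sequence then equals $1/(k+1)$ at every $k\in[n/a,n]$, and its sum over this interval is $\log a+o(1)$.

Since $\sum_n\eta_n=\pinf$, we can first extend $(\tau_n)$ monotonically until it reaches $1$. Fix $K\ge1$ and an integer $a\ge3$. By \eqref{p:fail}, there are arbitrarily large $N\ge a$ and indices $T'\le N^2$ such that $K\le\sum_{aN\le n<T'}\eta_n\le K+1$. Let $\theta=1/N$, keep $\tau_n=1$ up to $n=aN$, and set
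\[
\tau_{n+1}=\tau_n+\frac{\eta_n}5\cos(n\theta)\qquad(aN\le n<T').
\]
The sums of $\cos(n\theta)$ and of $\cos(2n\theta)$ over any interval of integers are bounded by $\pi N$ in modulus. Abel's inequality thus gives, for $aN\le n\le T'$,
\[
|\tau_n-1|\le\frac1a,\qquad|\tau_n-\tau_{T'}|\le N\eta_n,\qquad
\sum_{aN\le k<T'}\eta_k\cos^2(k\theta)\ge\frac K2-\frac\pi{2a}.
\]
In particular, the extension is admissible. The derivative of $\tau\mapsto\tau+1/\tau$ vanishes at $1$, so $c_n-c_{T'}=O(N\eta_n/a)$.

Define $\omega$ by $c_{T'}\omega=\tan\theta$. For $aN\le n<T'$, the argument of $\zeta_{n+1}/\zeta_n$ is
\[
\arctan(d_n\omega)-\arctan(c_n\omega)=-\theta+O(\eta_n/a+\omega|d_n|),
\]
and the error terms add up to $O(K/a)$. Since $\beta'(1)=1/2$, there is a complex number $\nu$ of modulus $1$ such that, for these $n$,
\[
\nu\zeta_{n+1}=|\zeta_{n+1}|e^{-\ii n\theta}+O(K/a),\qquad
\beta_{n+1}-\beta_n=\frac{\eta_n}{10}\big(\cos(n\theta)+O(1/a)\big).
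\]
Summation by parts gives $Y=\beta_{T'}\zeta_{T'}-\beta_T-\sum_{T\le n<T'}(\beta_{n+1}-\beta_n)\zeta_{n+1}$. The indices $n<aN$ contribute at most $1$ to the modulus of the last sum. Taking the real part of $-\nu Y$, we obtain
\[
|Y|\ge\frac{\vartheta K}{20}-3-O(K^2/a).
\]
We conclude by choosing $K$, then $a$, and then $N$ large enough.

\emph{Case \ref{reg:b}.} Fix an integer $K\ge1$ and set $a=2K+2$. By \eqref{p:fail}, there are arbitrarily large $N>\max\{T,\min\mathcal S\}$ such that $[aN,N^2[$ contains at least $K+1$ elements of $\mathcal S$. We claim that there are $s_0<\dots<s_K$ in $\mathcal S\cap[N,N^2[$ with $s_k-s_{k-1}\ge N$. If $\mathcal S$ meets every interval $[kN,(k+1)N[$ with $1\le k<a$, pick one element in each interval with $k$ odd. Otherwise some gap starting before $aN$ exceeds $N$, and so do all later gaps. We then pick $K+1$ elements of $\mathcal S\cap[aN,N^2[$.

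For $g\ge N$, the mean of $|1-e^{\ii\theta g}|^2$ over $\theta\in\left]0,\pi/N\right]$ is at least $2-2/\pi>1$. Hence some $\theta$ in this interval satisfies $\sum_{k=1}^K|e^{-\ii\theta s_k}-e^{-\ii\theta s_{k-1}}|^2\ge K$. Here $c_n\equiv c=\tau_*+1/\tau_*$. Define $\omega$ by $c\,\omega=\tan\theta$, and set $z_k=(1+\ii c\omega)^{-(s_k+1-T)}$. Then $z_k$ has argument $-\theta(s_k+1-T)$ and modulus at least $\vartheta$, so $\sum_k|z_k-z_{k-1}|^2\ge\vartheta^2K$. By the parallelogram law, there are signs $\sigma_k\in\{-1,1\}$ such that
\[
\Big|\sum_{k=1}^K\sigma_k(z_k-z_{k-1})\Big|\ge\vartheta\sqrt K.
\]
Let $T'=s_K+1$. Set $\tau_n=\tau_T$ for $T\le n\le s_0$, $\tau_n=\tau_*^{\sigma_k}$ for $s_{k-1}<n\le s_k$, and $\tau_{T'}=\tau_{s_K}$. This extension is admissible. At most $K+1$ of the numbers $(d_n)_{T\le n<T'}$ are nonzero, so $\zeta_{s_k+1}=z_k+O(K\omega)$. Since $\beta(\tau_*^{\pm1})=1/2\pm(\beta(\tau_*)-1/2)$,
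\[
Y=\beta_T(\zeta_{s_0+1}-1)+\frac{\zeta_{s_K+1}-\zeta_{s_0+1}}2
+\Big(\beta(\tau_*)-\frac12\Big)\sum_{k=1}^K\sigma_k(\zeta_{s_k+1}-\zeta_{s_{k-1}+1}).
\]
Therefore $|Y|\ge(\beta(\tau_*)-1/2)\vartheta\sqrt K-3-O(K^2/N)$. We conclude by choosing $K$ and then $N$ large enough.
\end{proof}

\end{document}
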